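# Estimating Hitting Times Locally Without Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

The hitting time $H_G(u,v)$ is a standard asymmetric proximity score on networks. Known local algorithms for it pay a polynomial in the mixing time, so they are not sublinear on planar networks or on networks with well-separated communities.

We show that for typical nearby pairs the mixing time is irrelevant: the only obstacle to local estimation is that the graph may look one-dimensional. Suppose balls of radius $r$ have volume $\Omega(r^D)$ for some $D>1$, and $u,v$ are the ends of a stationary $t$-step walk. A deterministic chip-firing algorithm then estimates $H_G(u,v)/2m$ with root-mean-square error $\varepsilon$ from $O((t/\varepsilon^2)^{D/(D-1)})$ queries, however large the number of edges $m$ is. This bound is optimal. When such a graph is sparse, we also obtain relative error for all neighbors of almost every target.

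For arbitrary graphs, we identify a packing parameter of the resistance metric that governs the query complexity on each individual graph. It gives a lower bound against all algorithms that are accurate on every input, and a nearly instance-optimal algorithm that needs no promise about the graph.

## 1 Introduction

Random walks supply many of the proximity scores used in ranking, recommendation and link prediction. The networks in these applications are too large to read for each request. One therefore wants *local* algorithms, which answer after inspecting a small part of the input.

We consider the hitting time $H_G(u,v)$, the mean time that a simple random walk from $u$ needs to arrive at $v$, in an undirected graph with $n$ vertices and $m$ edges. Haris et al. [2025] gave local algorithms for it whose running times are at least cubic in the mixing or relaxation time. They name this dependence as the limitation of their approach, look for a fully local replacement, and ask for universal lower bounds. The dependence is severe: every bounded-degree planar graph has relaxation time $\Omega(n)$ [Spielman and Teng, 2007].

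Two examples limit what one can hope for. First, a *worst-case* adjacent pair can require $\Omega(n)$ queries, even for the effective resistance [Cai et al., 2023]. Without mixing, a guarantee must therefore concern typical pairs. Second, even typical pairs can be hard. On the path $1,\dots,n$ we have $H_G(i,i+1)=2i-1$, which cannot be read off a neighborhood of $i$. This difficulty is caused by the asymmetry of hitting times, since every edge of the path has the same resistance.

We prove that the second example is essentially the only one. On any graph whose path-like part is negligible, typical hitting times between nearby vertices can be estimated with a constant number of queries. On all other graphs, no algorithm that is accurate on every input can do this.

**Related work.** Cohen et al. [2016] compute hitting times globally. Local estimation of effective resistance goes back to Andoni et al. [2019] and Peng et al. [2021], and Cui et al. [2026] determine its worst-case query complexity in terms of the spectral gap. For well-connected graphs of large degree, von Luxburg et al. [2014] show that $H_G(u,v)\approx 2m/\deg(v)$.

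The closest mathematical work concerns infinite graphs. Berestycki and van Engelenburg [2021] and van Engelenburg and Hutchcroft [2023] together show that a recurrent unimodular random graph has a unique harmonic measure from infinity exactly when it is one-ended. This is a qualitative form of our dichotomy, proved by ergodic theory. We need explicit bounds on finite graphs, and our argument is different.

The process we run is classical. Chip firing was studied by Björner et al. [1991], and Engel [1975] used it to solve absorbing chains globally. It is closely related to local push [Andersen et al., 2006] and flow diffusion [Fountoulakis et al., 2020]. Our analysis uses the chaining method of Dudley [1967], which Barlow et al. [2011] applied in the resistance metric to bound cover times.

**Our Results.** Additive errors refer to the normalized hitting time $H_G(u,v)/2m$.

1. We bound the error of a deterministic $O(k)$-query estimator on every graph, with no assumption on degrees or mixing (Theorem 3.1). Under volume growth of exponent $D>1$, error $\varepsilon$ on the ends of a $t$-step walk costs $O((t/\varepsilon^2)^{D/(D-1)})$ queries (Corollary 3.1).
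2. If the average degree is also bounded, $O_\delta(\varepsilon^{-2D/(D-1)})$ queries give $(1\pm\varepsilon)$-approximations for all neighbors of a $1-\delta$ fraction of targets (Theorem 4.1).
3. The dependence on $t$ and $\varepsilon$ in these bounds is optimal, even for planar graphs of maximum degree four (Theorem 6.1).
4. We give an algorithm that is accurate on every graph and chooses its own budget (Theorem 5.1). For random edges, its cost on *each* graph is within a $\mathrm{poly}(1/\varepsilon)$ and a doubly logarithmic factor of the cost of any slightly more accurate algorithm (Theorem 6.2 and Corollary 6.1).

## 2 Preliminaries

Let $G=(V,E)$ be connected, with $n\ge2$. Parallel edges and loops are allowed, and a loop adds two to the degree $d_x$. We write $\mathrm{vol}(B)=\sum_{x\in B}d_x$ and $\pi(x)=d_x/2m$. Let $P$ be the transition matrix, $L$ the Laplacian, and $\mathcal E(f)=f^\top Lf$ the energy. Let $T_v$ be the first time the walk is at $v$, and put
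$$h(u,v)=\frac{H_G(u,v)}{2m}.$$

An algorithm knows $n$ and $m$. A query returns a degree, one entry of an adjacency list, or a uniformly random edge. Only Algorithm 3 uses random edges, but our lower bounds allow them.

The **voltage** $\phi_{uv}$ is the solution of $L\phi=\mathbf e_u-\mathbf e_v$ with $\phi(v)=0$. The **effective resistance** is $R(u,v)=\phi_{uv}(u)=\mathcal E(\phi_{uv})$. We use the following standard facts [Lyons and Peres, 2016, Chapter 2].

- **(E1)** $R$ is a metric. It is at most the graph distance, and it does not decrease on passing to a subgraph.
- **(E2)** $\phi_{uv}(x)=R(u,v)\Pr_x[T_u<T_v]$. By the maximum principle, every nonempty set $\{\phi_{uv}\ge a\}$ is connected and contains $u$. Every nonempty set $\{\phi_{uv}\le a\}$ is connected and contains $v$.
- **(E3)** $\phi_{uv}(x)-\phi_{uv}(y)=\phi_{xy}(u)-\phi_{xy}(v)$.

**Lemma 2.1.** *If $\mu$ is a probability vector and $Lg=\mathbf e_v-\mu$, then $g(v)-g(u)=\langle\mu,\phi_{uv}\rangle\in[0,R(u,v)]$. In particular, $h(u,v)=\langle\pi,\phi_{uv}\rangle$.*

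*Proof.* We have $g(u)-g(v)=\langle L\phi_{uv},g\rangle=\langle\phi_{uv},\mathbf e_v-\mu\rangle=-\langle\phi_{uv},\mu\rangle$, and (E2) gives the range. Conditioning on the first step shows that $Lh(\cdot,v)$ equals $\pi$ away from $v$. Its entries sum to zero, so $Lh(\cdot,v)=\pi-\mathbf e_v$. Now take $g=-h(\cdot,v)$. ∎

The last equation, evaluated at $v$, gives
$$\sum_{u\sim v}h(u,v)=1-\pi(v). \tag{1}$$
The mean of $h$ over oriented edges is thus $(n-1)/2m$, which is of constant order in a sparse graph.

**Definition 2.1 (Workload).** A **workload** is a distribution on ordered pairs $(u,v)$. It has **range** $t\ge1$ if $R(u,v)\le t$ almost surely and
$$\mathbb E\,(f(u)-f(v))^2\le \frac tm\,\mathcal E(f)\qquad\text{for all } f\in\mathbb R^V.$$
We write $\|X\|=(\mathbb E X^2)^{1/2}$. The **error** of an estimator $\widehat h$ is $\|\widehat h-h\|$, where the expectation covers the pair and any coins.

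The **edge workload** is a uniformly random oriented edge, and it has range $1$. The **$t$-step workload** consists of the ends of a stationary walk of length $t$. It has range $t$, because $1-\lambda^t\le t(1-\lambda)$ for every eigenvalue $\lambda$ of $P$.

**Definition 2.2 (Linear Scale).** A set is **$s$-separated** if its points are at pairwise resistance at least $s$. Let $N(s)$ be the largest size of such a set. The **linear density** and **linear scale** of $G$ are
$$\theta(s)=\frac{s\,(N(s)-1)}m,\qquad r_G(\eta)=\sup\big(\{1\}\cup\{s:\theta(s)>\eta\}\big).$$
We say that $G$ has **dimension $D$**, with constant $a\ge1$, if $\theta(s)\le a s^{1-D}$ for all $s\ge1$.

On a path, $\theta(s)$ is of constant order from $s=1$ up to the diameter. On a square grid or a binary tree it decays exponentially. Informally, $r_G(\eta)$ is the last scale at which an $\eta$ fraction of the graph looks like a line.

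Volume growth implies a dimension bound. Suppose every ball of radius $s$, up to the diameter, has volume at least $cs^D$, in either the graph metric or the resistance metric. The balls of radius $s/3$ around an $s$-separated set are disjoint. Hence $N(s)\le 2m/(c(s/3)^D)$ whenever $N(s)\ge2$, and $G$ has dimension $D$.

## 3 A Chip-Firing Perspective

By Lemma 2.1, $h(u,v)$ is the potential drop created by sending a unit of current from $v$ to the distribution $\pi$. Our estimator sends the current only until it is thinly spread. If its budget $k$ is at least $m$, we instead read the graph and answer exactly.

> **Algorithm 1: Estimating Hitting Times via Chip Firing**
>
> **Input:** target $v$, integer budget $1\le k<m$.
>
> 1. Place $2k$ chips on $v$, and set $F\equiv0$.
> 2. While some vertex $x$ holds at least $2d_x$ chips, send one chip to each entry of its adjacency list and increase $F(x)$ by one.
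> 3. For any requested $u$, return $\widehat h(u,v)=\dfrac{F(v)-F(u)}{2k}$.

Call a probability vector $\mu$ **$k$-spread** if $\mu(x)\le d_x/k$ for all $x$. The **width** of a pair is
$$w_k(u,v)=\max\{\langle\mu-\nu,\phi_{uv}\rangle:\ \mu,\nu\text{ are }k\text{-spread}\}.$$
Since $\phi_{uv}+\phi_{vz}-\phi_{uz}$ is constant, $w_k$ is symmetric and satisfies the triangle inequality. We first show that it controls the error.

**Lemma 3.1.** *Algorithm 1 makes at most $4k+1$ queries and moves $O(k^3)$ chips. The vertices that fire have volume at most $2k$. At the end, $L(F/2k)=\mathbf e_v-\mu$ for a $k$-spread $\mu$, and $|\widehat h(u,v)-h(u,v)|\le w_k(u,v)$ for every $u$.*

*Proof.* A vertex $x$ that has fired holds at least $d_x$ chips from then on. The fired vertices therefore have volume at most $2k<2m$. We query only their adjacency lists and the degrees of the vertices that hold chips.

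At all times the chip configuration is $2k\mathbf e_v-LF$, and some unfired vertex lies within distance $2k$ of $v$. Lemma 2.1 gives $F(x)\le F(v)\le4k^2$ for all $x$. So the process stops after at most $8k^3$ chip moves.

In the final configuration each $x$ holds fewer than $2d_x$ chips, so dividing by $2k$ gives a $k$-spread vector $\mu$. By Lemma 2.1, $\widehat h-h=\langle\mu-\pi,\phi_{uv}\rangle$, and $\pi$ is also $k$-spread. ∎

The width compares distributions that may sit anywhere in the graph. The next lemma shows that the extreme ones sit next to $u$ and $v$. This is why our bounds do not depend on $n$.

**Lemma 3.2.** *The maximum defining $w_k(u,v)$ is attained by some $\mu$ supported within distance $k$ of $u$ and some $\nu$ supported within distance $k$ of $v$.*

*Proof.* By (E2), the vertices can be listed in nonincreasing order of $\phi_{uv}$, starting at $u$, so that every initial segment is connected. Filling the capacities $d_x/k$ in this order maximizes $\langle\mu,\phi_{uv}\rangle$, and it uses at most $k$ vertices. The argument for $\nu$ is symmetric. ∎

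Next, a small set of vertices can see large voltage differences for only a few pairs. For $Z\subseteq V$ define
$$\beta_Z(u,v)=\max_{x\ne y\in Z}\frac{|\phi_{uv}(x)-\phi_{uv}(y)|}{\sqrt{R(x,y)}},$$
with $\beta_Z=0$ if $|Z|\le1$.

**Lemma 3.3.** *For a workload of range $t$ and a nonempty set $Z$, we have $\|\beta_Z\|^2\le t(|Z|-1)/m$.*

*Proof.* Modulo constants, the voltages $\phi_{xy}$ with $x,y\in Z$ span a space of dimension $|Z|-1$. Let $(f_i)$ be a basis of this space that is orthonormal for $\mathcal E$. Then $\phi_{xy}=\sum_i c_if_i$ up to a constant, with $\sum_ic_i^2=R(x,y)$. By (E3) and Cauchy–Schwarz,
$$\beta_Z(u,v)^2\le\sum_i(f_i(u)-f_i(v))^2.$$
Each term has expectation at most $t/m$. ∎

We combine the two lemmas by sampling. A single sparse random set detects the width of every pair in expectation, and we chain through its nets.

**Lemma 3.4.** *For a workload of range $t$ and an integer $k$ with $t\le k<m$,*
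$$\|w_k\|\le24\sqrt t\sum_{j\in\mathbb Z:\ 2^j<2k}\sqrt{\min\{2^j/k,\ \theta(2^j)\}}. \tag{2}$$

*Proof.* Take two independent Poisson processes on $V$, each with intensity $d_x/k$ at $x$. Let $S$ be the set of vertices that receive a point, so $\mathbb E|S|\le4m/k$.

Let $J$ be the least integer with $2^J\ge k$. Choose a maximal $2^J$-separated subset $S_J$ of $S$. For $j=J-1,J-2,\dots$, extend $S_{j+1}$ to a maximal $2^j$-separated subset $S_j$ of $S$. None of these choices depends on $(u,v)$.

Each $x\in S$ has a point $x_j\in S_j$ with $R(x,x_j)<2^j$, and $x_j=x$ for all sufficiently negative $j$. The points $x_j$ and $x_{j+1}$ both lie in $S_j$, at resistance at most $3\cdot2^j$. If $x,y\in S$ and $R(x,y)\le3k$, then also $R(x_J,y_J)\le5\cdot2^J$. Telescoping along the two chains gives, for such $x,y$,
$$|\phi_{uv}(x)-\phi_{uv}(y)|\le4\sum_{j\le J}2^{j/2}\beta_{S_j}(u,v). \tag{3}$$

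Fix $(u,v)$ with $R(u,v)\le t$, and take $\mu,\nu$ from Lemma 3.2. Since they are $k$-spread, we can thin the first process to intensity $\mu$ and the second to intensity $\nu$. Both thinned processes are nonempty with probability $(1-1/e)^2>1/3$. Conditioned on this event, uniformly chosen points $x$ and $y$ of the two processes have laws $\mu$ and $\nu$. So $\phi_{uv}(x)-\phi_{uv}(y)$ has conditional mean $w_k(u,v)$. Moreover $R(x,y)\le2k+t\le3k$. Therefore (3) gives
$$w_k(u,v)\le12\,\mathbb E_S\sum_{j\le J}2^{j/2}\beta_{S_j}(u,v).$$

Take the norm over the workload. Minkowski's inequality, Lemma 3.3 and Jensen's inequality yield
$$\|w_k\|\le12\sum_{j\le J}\sqrt{\frac{2^jt}m\,\mathbb E_S(|S_j|-1)_+}\,.$$
The last expectation is at most $\min\{4m/k,\ N(2^j)-1\}$, which proves (2). ∎

We can now state the main theorem.

**Theorem 3.1.** *On every graph and every workload of range $t\le k$, Algorithm 1 makes $O(k)$ queries and has error at most the right side of (2). In particular, if $0<\eta\le1/2$ and $k\ge\max\{t,\ r_G(\eta)/\eta\}$, its error is*
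$$O\big(\sqrt{t\eta}\,\log(1/\eta)\big).$$

*Proof.* The first claim follows from Lemmas 3.1 and 3.4. For the second, the terms of (2) with $2^j\le\eta k$ are bounded by a geometric series with sum $O(\sqrt\eta)$. There are $O(\log(1/\eta))$ other terms. Each has $2^j>r_G(\eta)$, so each is at most $\sqrt\eta$. ∎

### 3.1 Graphs of Dimension Greater Than One

When the linear density decays polynomially, the logarithm disappears.

**Corollary 3.1.** *Let $G$ have dimension $D>1$ with constant $a$, and let $0<\varepsilon\le1$. On every workload of range $t$, Algorithm 1 has error at most $\|w_k\|\le\varepsilon$ with a budget of*
$$k=O_{D,a}\Big((t/\varepsilon^2)^{D/(D-1)}\Big).$$

*Proof.* Put $s=(ak)^{1/D}$. In (2), use $2^j/k$ when $2^j\le s$, and use $\theta(2^j)\le a2^{j(1-D)}$ otherwise. Both series are geometric, with sum $O_D(\sqrt{s/k})$. Hence $\|w_k\|^2=O_{D,a}(tk^{1/D-1})$. ∎

**Remark 3.1 (Running time).** The analysis applies to any $g$ for which $\mathbf e_v-Lg$ is $k$-spread. On simple graphs with $k<m/2$, this reduces the time from $O(k^3)$ to $\widetilde O(k^2)$.

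Given $\alpha,\xi$, Cui et al. [2026, Theorem 1.2] find, with high probability, a vector $p\ge0$ of support volume at most $2/\xi$ such that $p=\alpha(\mathbf e_v-q)+(1-\alpha)P^\top p$ for some $0\le q\le\xi d$. They use $O(1/\xi)$ queries and $\xi^{-2}\,\mathrm{polylog}(1/(\alpha\xi))$ time. Take $\xi=1/(2k)$, $\alpha=1/(16k^2)$ and $g(x)=\frac{1-\alpha}\alpha p(x)/d_x$. Then $Lg=\mathbf e_v-(p+q)$. As in Lemma 3.1, $g\le4k$. So $p\le d/(2k)$, and $p+q$ is $k$-spread.

## 4 Relative Error via Local Correction

An additive estimate says little when $H_G(u,v)\ll m$, which happens when $v$ shields $u$ from most of the graph. We handle such vertices by solving the hitting time equations on the region where Algorithm 1 reports small values.

> **Algorithm 2: Correcting Small Estimates**
>
> **Input:** target $v$, budget $K$, threshold $\tau$.
>
> 1. Run Algorithm 1 with budget $K$. If $F(v)/2K<\tau$, report failure.
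> 2. Let $U$ be the component of $v$ in $\{x:\widehat h(x,v)<\tau\}$.
> 3. Set $\widetilde H(v)=0$, and set $\widetilde H(x)=2m\,\widehat h(x,v)$ for $x\notin U$.
> 4. Solve $\widetilde H=1+P\widetilde H$ on $U\setminus\{v\}$, and return $\widetilde H$.

If the algorithm does not fail, every vertex of $U$ has fired. The last step then needs no new queries.

**Theorem 4.1.** *Let $G$ have dimension $D>1$ with constant $a$, and average degree $\bar d$. Put $p=D/(D-1)$, and let $\varepsilon,\delta\in(0,1]$. For a suitable $\tau$ and*
$$K=O_{D,a}\big((\bar d/\delta)^{6p(p+1)}\,\varepsilon^{-2p}\big),$$
*the following holds for all but $\delta n$ targets $v$: Algorithm 2 does not fail, and*
$$|\widetilde H(u)-H_G(u,v)|\le\varepsilon H_G(u,v)\quad\text{for every neighbor }u\text{ of }v.$$

*Proof.* See Appendix A. ∎

## 5 Choosing the Budget via Property Testing

Theorem 3.1 needs an upper bound on the linear scale. Such a bound can be certified with a number of queries that is nearly proportional to the scale itself.

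The test is again chip firing. Let $\rho_k(x)=F(x)/2k$ be the height reached at $x$ when Algorithm 1 is run with target $x$ and budget $k$. On a path the height is of order $k$. We show that a large linear density always forces many large heights, and that a small one forbids them.

> **Algorithm 3: Estimation Without a Promise**
>
> **Input:** pair $(u,v)$, range $t$, accuracy $\varepsilon\le1$.
>
> **Parameters:** $\eta=\dfrac{c_0\varepsilon^2}{t\log^2(2t/\varepsilon)}$ for a small constant $c_0$, $\ \Lambda=\lceil2\log_2(1/\eta)\rceil+20$, $\ \eta'=\dfrac\eta{2^{13}\Lambda^2}$.
>
> For $j=0,1,2,\dots$, with $r=2^j$:
>
> 1. If $r/\eta'\ge m$, read the graph and answer exactly.
> 2. For each power of two $k\in[r,r/\eta']$, put $q_k=\eta'k/r$. Draw $\lceil48q_k^{-1}\ln((j+2)/\eta)\rceil$ vertices $x\sim\pi$, and record the fraction with $\rho_k(x)\ge r$.
> 3. If each fraction is below its $q_k/2$, answer using Algorithm 1 with budget $\lfloor r/\eta'\rfloor$.

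**Theorem 5.1.** *On every graph and every workload of range $t$, Algorithm 3 has error at most $\varepsilon$. Its expected number of queries is at most*
$$\frac{t\,r^*}{\varepsilon^2}\,\log\log(16r^*)\,\mathrm{polylog}(2t/\varepsilon),\qquad\text{where}\quad r^*=r_G\!\left(\frac{c\,\varepsilon^2}{t\log^4(2t/\varepsilon)}\right)$$
*and $c>0$ is an absolute constant.*

*Proof.* See Appendix B. ∎

## 6 The Optimality of Chip Firing

Could a different method, perhaps a randomized one, use fewer queries? We give two lower bounds, both proved in Appendix C. The first matches Corollary 3.1 up to a constant factor. Its hard instance is a long cylinder, and the algorithm cannot tell which end leads to the rest of the graph.

**Theorem 6.1.** *For every $D>1$ there are $a,c>0$ with the following property. Let $t\ge1$ be an integer and $0<\varepsilon\le c$. For infinitely many $m$, every randomized algorithm that makes at most*
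$$c\,(t/\varepsilon^2)^{D/(D-1)}$$
*queries errs by more than $\varepsilon$, with probability at least $c$, on the $t$-step workload of some graph with $m$ edges. This graph is simple and planar, has maximum degree four, and has dimension $D$ with constant $a$.*

Since $h\le1$ on edges, the case $t=1$ also shows that the exponent of $\varepsilon$ in Theorem 4.1 is optimal for small constant $\delta$.

The second bound holds graph by graph. Call an algorithm **$\varepsilon$-accurate** if it has error at most $\varepsilon$ on the edge workload of every graph. Such an algorithm may be designed to be fast on one particular $G$.

**Theorem 6.2.** *Let $G$ be any graph with $r_G(256\varepsilon^2)>16$. On the edge workload of $G$, every $\varepsilon$-accurate algorithm makes at least*
$$\frac{\varepsilon^2}8\,r_G(256\varepsilon^2)$$
*queries in expectation.*

Together, Theorems 5.1 and 6.2 characterize when hitting times are local.

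**Corollary 6.1.** *There is an absolute constant $c'>0$ such that the following hold.*

1. *Suppose some $(c'\varepsilon/\log^2(2/\varepsilon))$-accurate algorithm makes at most $Q\ge1$ expected queries on $G$. Then Algorithm 3 with $t=1$, which is $\varepsilon$-accurate, makes at most $Q\log\log(16Q)\cdot\varepsilon^{-4}\,\mathrm{polylog}(2/\varepsilon)$ expected queries on $G$.*
2. *A family $\mathcal G$ admits, for every $\varepsilon>0$, an $\varepsilon$-accurate algorithm of bounded expected cost on $\mathcal G$ if and only if $\sup_{G\in\mathcal G}r_G(\eta)<\infty$ for every $\eta>0$.*

*Proof.* Take $c'=\sqrt c/16$, with $c$ from Theorem 5.1. Theorem 6.2 then gives $r^*=O(Q\varepsilon^{-2}\log^4(2/\varepsilon))$, and the first claim follows. The two directions of the second claim are the two theorems. ∎

**Remark 6.1.** Haris et al. [2025] propose replacing the mixing time by the time at which the walks from $u$ and $v$ have nearly the same law. For hitting times, this quantity alone cannot suffice. Add a loop to each vertex of a path. The walks from two neighbors are then within $\varepsilon$ in total variation after $O(\varepsilon^{-2})$ steps. Yet $r_G(1/4)=\Omega(n)$, so Theorem 6.2 forces $\Omega(n)$ queries at constant accuracy.

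## Limitations

Our guarantees are averages over a workload, or hold for most targets. They concern undirected graphs, and converting $h$ into $H_G$ requires $m$. Instance optimality is proved for the edge workload, against competitors that are accurate on all multigraphs, and with the losses stated in Corollary 6.1. Our running times are polynomial in the number of queries, not linear. We have not evaluated the algorithms experimentally.

## 7 Conclusion

For typical nearby pairs, the cost of estimating a hitting time is set by the scale at which the graph stops looking like a line, and a deterministic local process attains the optimal rate. It remains open to remove the logarithmic slack in Corollary 6.1, and to find the corresponding obstruction for Eulerian directed graphs.

## A Proof of Theorem 4.1

Norms in this appendix refer to the edge workload. We write $\partial B$ for the set of vertices outside $B$ that have a neighbor in $B$.

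Put $\Delta=4\bar d/\delta$ and $\tau=1/(32\Delta^2)$. By Corollary 3.1 there are integers $\Delta\le k\le K$ with
$$\|w_k\|^2\le\frac1{16\Delta^3},\qquad\|w_K\|\le\frac\varepsilon{64k\Delta^3},$$
where $k=O(\Delta^{3p})$ and $K=O((k\Delta^3/\varepsilon)^{2p})$. This is the claimed budget. We may assume $K<m$.

Call $v$ *regular* if $d_v\le\Delta$ and every edge at $v$ has $w_k\le1/(4\Delta)$. By Markov's inequality, at most $\delta n/4$ vertices violate the first condition. At most $32\Delta^2m\|w_k\|^2\le\delta n/4$ violate the second. Define
$$B_v=\{x:h(x,v)<2\tau\},\qquad B'_v=\{x:h(x,v)<4\tau\}.$$
The set $B_v$ is connected, since every $x\ne v$ has a neighbor with a smaller hitting time to $v$.

**Step 1: if $v$ is regular, then $\mathrm{vol}(B'_v)<k$.** We have $\pi(v)\le1/2$, so by (1) some neighbor $y$ has $h(y,v)\ge1/(2\Delta)$. The strong Markov property, (E2) and $R(y,v)\le1$ give, for every $x$,
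$$h(x,v)\ge\Pr_x[T_y<T_v]\,h(y,v)\ge\frac{\phi_{yv}(x)}{2\Delta}.$$
Suppose $\mathrm{vol}(B'_v)\ge k$. Then the degree-proportional distribution $\mu$ on $B'_v$ is $k$-spread, so
$$\langle\mu,\phi_{yv}\rangle\ge h(y,v)-w_k(y,v)\ge\frac1{4\Delta}.$$
The $\mu$-average of $h(\cdot,v)$ is then at least $1/(8\Delta^2)=4\tau$. This contradicts the definition of $B'_v$.

**Step 2: each $z$ lies in $B_v$ for at most $2k$ regular $v$.** Let $v$ be regular, and run a walk $(X_i)$ from $z\in B_v$. The process $h(X_{i\wedge T_v},v)$ is a nonnegative supermartingale. So with probability at least $1/2$ the walk reaches $v$ without leaving $B'_v$. By Step 1, $v$ is then among the first $k$ distinct vertices visited. Summed over all $v$, the probabilities of this last event total at most $k$.

**Step 3: the additive error is small on all of $B_v$.** Let $W_v$ be the sum of $w_K(e)$ over the edges $e$ with an endpoint in $B_v$. By Step 2,
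$$\sum_{v\text{ regular}}W_v\le4k\sum_{e\in E}w_K(e)\le4km\|w_K\|\le\frac{\varepsilon\tau}2\cdot\frac{\delta n}2.$$
Hence all but $\delta n$ vertices $v$ are regular and satisfy $W_v\le\varepsilon\tau/2$. Fix such a $v$. Lemma 3.1 and the triangle inequality for $w_K$ give
$$|\widehat h(z,v)-h(z,v)|\le\varepsilon\tau/2\qquad\text{for all }z\in B_v\cup\partial B_v. \tag{4}$$

**Step 4: the correction.** Step 1 shows that $B_v\ne V$, and (4) gives $\widehat h>\tau$ on $\partial B_v$. So the algorithm does not fail, and $U\subseteq B_v$.

On $\partial U$ we have $\widehat h\ge\tau$. There (4) gives $h\ge\tau/2$, and hence $|\widehat h-h|\le\varepsilon h$. Write $H=H_G(\cdot,v)$. The two functions $\varepsilon H\pm(\widetilde H-H)$ are superharmonic on $U\setminus\{v\}$ and nonnegative on $\partial U\cup\{v\}$. By the minimum principle they are nonnegative on $U\cup\partial U$, which contains every neighbor of $v$. ∎

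## B Proof of Theorem 5.1

For $k<m$ put $p(r,k)=\Pr_{x\sim\pi}[\rho_k(x)\ge r]$. We first show that a small linear density makes large heights rare.

**Lemma B.1.** *$p(r,k)\le4\theta(r/2)\,k/r$.*

*Proof.* Suppose $\rho_k(x)\ge r$. Every unfired vertex $y$ has $R(x,y)\ge\rho_k(x)$ by Lemma 2.1. So the open resistance ball of radius $r$ around $x$ has volume at most $2k$. Since an unfired vertex exists, we also have $N(r/2)\ge2$.

Cover $V$ by at most $N(r/2)$ open balls of radius $r/2$. Any of them that contains such an $x$ has volume at most $2k$. Hence $p(r,k)\le N(r/2)k/m\le2(N(r/2)-1)k/m$. ∎

The converse needs two short lemmas. Below, $R(x,B^c)$ is the resistance between $x$ and the complement of $B$ contracted to one vertex.

**Lemma B.2.** *If $x\in B$ and $\mathrm{vol}(B)\le k/2$, then $\rho_k(x)\ge R(x,B^c)/2$.*

*Proof.* Let $\gamma$ be the voltage of a unit current from $x$ to $B^c$, with $\gamma=0$ on $B^c$. Then $0\le\gamma\le\gamma(x)=R(x,B^c)$, and $L\gamma=\mathbf e_x-\omega$ with $\omega\ge0$. Let $g=F/2k\ge0$, so that $Lg=\mathbf e_x-\mu$ with $\mu(B)\le1/2$. Then
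$$g(x)\ge\langle L\gamma,g\rangle=\langle\gamma,\mathbf e_x-\mu\rangle\ge\gamma(x)/2.\qquad∎$$

**Lemma B.3.** *If $1\le s\le s'$, then $\theta(s)\ge\theta(s')/8$.*

*Proof.* This is clear if $s'\le8s$ or $N(s')=1$. Otherwise take a largest $s'$-separated set. For each of its points $x$, the function $R(x,\cdot)$ changes by at most one along an edge. So for each integer $0\le i\le s'/(8s)$ there is a vertex at resistance in $[2is,2is+1]$ from $x$. All these vertices together are $s$-separated, and there are at least $N(s')s'/(8s)$ of them. Thus $N(s)-1\ge(N(s')-1)s'/(8s)$. ∎

**Lemma B.4.** *Let $r\ge1$ and $r/\eta'<m$. If $r_G(\eta)>32\Lambda r$, then $p(r,k)\ge\eta'k/r$ for some power of two $k\in[r,r/\eta']$.*

*Proof.* Put $s=32\Lambda r$. By Lemma B.3 there is an $s$-separated set $Z$ whose size $N\ge2$ satisfies $N\ge\eta m/(8s)$. For $z\in Z$, let $f_z(x)$ be the probability that a walk from $x$ first enters $Z$ at $z$, and put $c_z=\mathcal E(f_z)$.

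The Schur complement of $L$ onto $Z$ is a network with the same effective resistances. Its conductances $c_{zy}$ satisfy $Lf_z=\sum_{y\ne z}c_{zy}(\mathbf e_z-\mathbf e_y)$, so $c_z=\sum_{y\ne z}c_{zy}$. Foster's theorem states that $\sum_{\{z,y\}}c_{zy}R(z,y)=N-1$. Hence $\sum_zc_z\le2N/s$. The sets $\{f_z>1/2\}$ are disjoint. By Markov's inequality, at least $N/2$ points $z$ satisfy both
$$c_z\le8/s\qquad\text{and}\qquad\mathrm{vol}\{f_z>1/2\}\le8m/N\le64s/\eta.$$

Fix such a $z$. Put $\lambda=1/(2\Lambda)$, $A_0=\{z\}$, and $A_i=\{f_z>1-i\lambda\}$ for $1\le i\le\Lambda$. For $0\le i<\Lambda$, let $\psi$ be $f_z$ clipped to $[1-(i+1)\lambda,\,1-i\lambda]$. Then $\mathcal E(\psi)\le\psi^\top Lf_z\le\lambda c_z$. Dirichlet's principle gives
$$R(x,A_{i+1}^c)\ge\frac{\lambda^2}{\lambda c_z}\ge2r\qquad\text{for all }x\in A_i. \tag{5}$$

In particular $\mathrm{vol}(A_1)\ge2r$, because resistance is at most distance. So
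$$\frac{\mathrm{vol}(A_\Lambda)}{\mathrm{vol}(A_1)}\le\frac{2^{10}\Lambda}\eta\le2^{\Lambda-1},$$
and some $1\le i<\Lambda$ has $\mathrm{vol}(A_{i+1})\le2\,\mathrm{vol}(A_i)$. Let $k_z$ be the power of two in $[4\,\mathrm{vol}(A_i),\,8\,\mathrm{vol}(A_i))$. It lies in $[8r,\,2^{14}\Lambda r/\eta)$. This interval is contained in $[r,r/\eta']$ and holds at most $\Lambda$ powers of two. By (5) and Lemma B.2, $\rho_{k_z}\ge r$ throughout $A_i$, a set of volume greater than $k_z/8$.

Some value $k$ is shared by at least $N/(2\Lambda)$ points $z$, and their sets are disjoint. Therefore
$$p(r,k)\ge\frac N{2\Lambda}\cdot\frac k{16m}\ge\frac{\eta k}{256\Lambda s}=\frac{\eta'k}r.\qquad∎$$

*Proof of Theorem 5.1.* Consider one test in round $j$. If $p(r,k)\ge q_k$ or $p(r,k)\le q_k/4$, Chernoff bounds show that the observed fraction falls on the wrong side of $q_k/2$ with probability at most $(\eta/(j+2))^4$.

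By Lemma B.4, the probability of stopping in step 3 with $r_G(\eta)>32\Lambda r$ is therefore at most $\eta^4$. Both $h$ and $\widehat h$ lie in $[0,t]$, so this event contributes at most $t^2\eta^4\le\varepsilon^2/2$ to the squared error. Otherwise the answer is exact, or the budget is at least $32\Lambda r/\eta\ge\max\{t,r_G(\eta)/\eta\}$. The budget is independent of $(u,v)$. So Theorem 3.1 bounds the conditional error by $\varepsilon/2$ when $c_0$ is small.

For the cost, choose $c$ so small that $r^*\ge r_G(\eta'/16)$. Once $r>2r^*$, Lemma B.1 gives $p(r,k)\le q_k/4$ for every $k$. Each such round then stops with probability at least $7/8$. Round $j$ makes
$$O\big(\Lambda\,(2^j/\eta')\ln((j+2)/\eta)\big)$$
queries, including the cost of answering. Summing over the rounds, weighted by the probability of reaching them, gives the stated bound. ∎

## C Lower Bounds on the Number of Queries

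### C.1 Preliminaries

Both proofs move the point at which a subgraph is attached to the rest of the graph.

**Lemma C.1.** *Let $C$ be a connected graph with $m_C$ edges. Let $G^y$ and $G^z$ be connected graphs with $m$ edges that contain $C$ as an induced subgraph. Suppose $C$ is joined to the rest by a single edge, at $y$ in $G^y$ and at $z$ in $G^z$. Then, for $u,v\in C$,*
$$h^y(u,v)-h^z(u,v)=\Big(1-\frac{m_C}m\Big)\big(\phi^C_{yz}(u)-\phi^C_{yz}(v)\big).$$

*Proof.* In $G^y$, the voltage $\phi_{uv}$ equals $\phi^C_{uv}$ on $C$ and the constant $\phi^C_{uv}(y)$ elsewhere. Lemma 2.1 gives $H_{G^y}(u,v)=H_C(u,v)+2(m-m_C)\phi^C_{uv}(y)$. Subtract the same formula for $z$, and apply (E3). ∎

We model a random edge query as reading a uniformly random slot of an array that lists the edges.

### C.2 Proof of Theorem 6.1

Constants here may depend on $D$. Assume $\varepsilon\le1/400$. Let $b$ be the largest power of two strictly below $\sqrt t/(8\varepsilon)$, so $b\ge25\sqrt t$. Let $r$ be the least power of two with $r^{D-1}\ge b^2$. Put
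$$M=b^2r=\Theta(r^D)=\Theta\big((t/\varepsilon^2)^{D/(D-1)}\big).$$

**The graphs.** All trees below are complete binary trees. A *gadget* is built from a cylinder, the Cartesian product of a $b$-cycle with a path on $br$ vertices. Each end cycle is identified, in order, with the leaves of a tree called a *cap*. The root of each cap is also the root of a tree with $M$ leaves, called a *bush*.

Take any power of two $Y\ge2$. Use $Y$ gadgets and a *core* tree with $YM$ leaves, and reserve $M$ core leaves for each gadget. Independently for each gadget, choose one of its two bushes at random. Add a *hidden edge* from a random leaf of that bush to a random reserved core leaf. The resulting graph is simple and planar, has maximum degree four, and has $m=\Theta(YM)$ edges.

**The dimension.** We check that every resistance ball of radius $s$, up to the diameter, has volume $\Omega(s^D)$.

In a tree with $\ell$ leaves, every ball has volume $\Omega(\min\{2^{s/2},\ell\})$. This settles $s\le r$ for the bushes and the core, and $s=O(\log b)$ for the caps.

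An $i\times i$ grid has resistance diameter $O(\log 2i)$ [Lyons and Peres, 2016, Chapter 2]. This settles $s=O(\log b)$ for the cylinder. By averaging flows, it also gives a unit flow of energy $O(\log b)$ from any cylinder vertex to the uniform distribution on its layer. So vertices $i$ layers apart are at resistance $O(\log b+i/b)$. For a large constant $C$ and $C\log b\le s\le r$, a ball centered in a cylinder or a cap therefore has volume $\Omega(b^2s)=\Omega(s^D)$.

By monotonicity the bound extends to $s=O(r)$. Every vertex is within resistance $O(r)$ of the core, so larger balls have volume $\Omega(\min\{2^{s/4},m\})$. This suffices, because the diameter is $O(r+\log m)=O(m^{1/D})$.

**The hard pairs.** With constant probability, a stationary walk starts in the middle third of a cylinder. Until it reaches an end layer, its displacement along the axis is a lazy simple walk $(W_i)$. We have $\mathbb EW_t^2=t/2$ and $\mathbb EW_t^4\le3t^2/4$. The Paley–Zygmund inequality gives $\Pr[|W_t|\ge\sqrt t/2]\ge1/12$. The end layers are at least $6\sqrt t$ away, so by Kolmogorov's inequality one is reached within $t$ steps with probability at most $1/72$.

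Thus, with constant probability, the walk stays in the interior of one cylinder and its ends $u,v$ are at least $\sqrt t/2$ layers apart. Neither the probability of this event nor the conditional law of $(u,v)$ depends on the hidden edges.

A unit current between the two bushes splits evenly in the caps. The voltage therefore drops by exactly $1/b$ per layer. A current between two leaves of one bush does not enter the cylinder. By Lemma C.1, $h(u,v)$ depends only on which bush of this gadget was chosen, and its two possible values differ by at least $\sqrt t/(4b)>2\varepsilon$.

**Indistinguishability.** Consider an algorithm that makes $Q\le M/4$ queries. Run it, for at most $Q$ queries, with the hidden edge of this gadget removed. The output is independent of the chosen bush, so it is wrong by more than $\varepsilon$ with probability at least $1/2$.

Each query of this run meets an endpoint or the slot of the removed edge with probability at most $1/M$. If no query does, the true run is identical. So on hard pairs the true run errs by more than $\varepsilon$ with probability at least $1/4$. Averaging over the hidden edges gives the required graph. ∎

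### C.3 Proof of Theorem 6.2

Put $\eta=256\varepsilon^2$. Take any $s\ge16$ with $\theta(s)>\eta$, and an $s$-separated set $Z$ of size $N=N(s)$. Let $Q$ be the expected cost on $G$ of an $\varepsilon$-accurate algorithm. It suffices to show that $Q\ge\varepsilon^2s/8$.

**Random annuli.** Choose $\sigma$ uniformly in $[0,s/8]$. The annuli
$$\{p:\ \sigma<R(x,p)\le\sigma+s/4\},\qquad x\in Z,$$
are disjoint, and no edge joins two of them.

For each $x\in Z$, follow a path from $x$ to another point of $Z$. Since $R(x,\cdot)$ changes by at most one per step, some segment of this path lies in the annulus and crosses it from the inside to the outside. Let $y_x,z_x$ be the ends of this segment, and let $C_x$ be the component of the annulus that contains it. By (E1),
$$R_{C_x}(y_x,z_x)\ge R(y_x,z_x)\ge s/4-2\ge s/8.$$

Call an edge *cut* if it has exactly one endpoint in some $C_x$, and call its endpoints *touched*. The vertices $y_x,z_x$ are touched. A vertex $p$ can be touched only if, for some $x\in Z$, the value $R(x,p)$ is within one of $\sigma$ or of $\sigma+s/4$. This forces $R(x,p)<s/2$, which holds for at most one $x$. So each fixed vertex is touched with probability at most $32/s$, and each fixed edge is cut with probability at most $32/s$.

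**Two modified graphs.** Delete the cut edges. Every remaining component contains a touched vertex. Pick a touched vertex $o$ outside all the $C_x$, and join it by one edge to a touched vertex of each other component. For $C_x$, use $y_x$ to obtain $G^0$, and use $z_x$ to obtain $G^1$.

Since $G$ is connected, we have added no more edges than we deleted. Add loops at $o$ until there are $m$ edges again, and store the new edges in the vacated slots. Untouched vertices have the same adjacency lists in $G$, $G^0$ and $G^1$.

For an oriented edge $e$ inside some $C_x$, put $\Gamma_e=h^0(e)-h^1(e)$. Put $\Gamma_e=0$ for all other edges. Then $|\Gamma_e|\le1$, and Lemma C.1 gives
$$\sum_{e\in E(C_x)}\Gamma_e^2=\Big(1-\frac{m_{C_x}}m\Big)^2R_{C_x}(y_x,z_x).$$
At most one $C_x$ has more than $m/2$ edges. So for every $\sigma$, a uniformly random edge satisfies
$$\mathbb E_e\,\Gamma_e^2\ge\frac{(N-1)s}{32m}>\frac\eta{32}.$$

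**Comparing the runs.** Run the algorithm on $G$, $G^0$ and $G^1$ with the same input slot, orientation and randomness. The run on $G$ is independent of $\sigma$. It therefore queries a touched vertex or a cut edge with probability at most $32Q/s$.

If it does not, and if $\Gamma_e\ne0$, the three runs have the same input and the same output. The squared errors on $G^0$ and $G^1$ then sum to at least $\Gamma_e^2/2$. Accuracy on these two graphs gives
$$2\varepsilon^2\ge\frac12\Big(\frac\eta{32}-\frac{32Q}s\Big)=4\varepsilon^2-\frac{16Q}s.$$
Hence $Q\ge\varepsilon^2s/8$, and taking the supremum over $s$ completes the proof. ∎
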